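\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,bm}
\newcommand{\col}{\operatorname{col}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\R}{\mathbb{R}}
\newtheorem{assmp}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{prob}{Problem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{rem}{Remark}

\begin{document}
\title{Asymptotic Controllability Characterizes Distributed Nash Equilibrium Seeking for Analytically Parameterized Control-Affine Systems with Matched Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a necessary and sufficient condition on the dynamics of the players for distributed Nash equilibrium seeking in strongly monotone games with Lipschitz gradients over jointly strongly connected switching networks. Each player is a control-affine system whose drift and full-rank input matrix depend real analytically on unknown parameters. It is subject to matched disturbances and matched nonlinearities with unknown bounds, it measures its own state exactly, and its steady state is determined uniquely and continuously by the set point. We prove that global convergence with bounded inputs, together with a weak stability property, is achievable if and only if every player is asymptotically controllable to its steady states when its parameters and set point are known and no disturbance acts. No normal form, minimum-phase property, known control direction, or persistent excitation is needed. The same criterion, applied to the joint plant, holds for players with coupled and forward complete unactuated dynamics, provided that their input matrices are known and constant and that they can relay messages. Counterexamples show that analyticity, matching, and, in the coupled case, forward completeness cannot be dropped.
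\end{abstract}

\begin{IEEEkeywords}
Nash equilibrium seeking, switching networks, asymptotic controllability, adaptive control, disturbance rejection.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{D}{istributed} Nash equilibrium seeking asks players with private costs to steer their actions to an equilibrium while communicating only with their neighbors. The subject has advanced one class of player dynamics at a time. Single integrators were treated over static networks in \cite{Ye2017,Gadjov2019} and over jointly strongly connected switching networks in \cite{He2023}. Chains of integrators with disturbances from an exosystem were treated in \cite{Romano2020}. Later designs cover particular nonlinear structures with unknown control directions \cite{Ye2020}, unknown dynamics \cite{Tang2021}, or internal models \cite{Li2025}.

Our starting point is the work of Huang \cite{Huang2024}. It solves the problem over jointly strongly connected networks for the players
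\begin{equation}\label{huang}
x_i^{(r_i)}+g_i(\xi_i,t)\theta_i=u_i+d_i,
\end{equation}
where $g_i$ is known, $\theta_i$ is unknown, and $d_i$ has an unknown bound. Remark 6 of \cite{Huang2024} observes that the design needs more than adaptive stabilization does, since the equilibrium is unknown and the network may never be connected. This raises a basic question. Do the unknown equilibrium, the unknown parameters, the disturbances, and the network reduce the class of plants for which the task is feasible, or do they only complicate the controller?

For one known plant with a known target, asymptotic controllability implies feedback stabilizability \cite{CLSS}. For unknown parameters, the closest general results are \cite{KKK,Lopez}. They assume linear parameterization and a family of Lyapunov functions or contraction metrics, and their guarantees concern plants without disturbances. Nonlinear parameterizations are treated under structural conditions in \cite{Ortega}. In discrete time, \cite{Ho} obtains mistake bounds from a compact parameterization and a given family of robust controllers. These results do not give exact rejection of arbitrary bounded disturbances, and they assume that the target is known.

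In this paper, we answer the question for control-affine players with analytic parameterization, full-rank input matrices, matched disturbances, and exact state measurements. The game and the network are as in \cite{Huang2024}, and the regulator equations are assumed to have a unique continuous solution. We prove the following.
\begin{enumerate}
\item Global convergence with bounded inputs, together with a weak form of stability, is achievable if and only if each nominal plant is asymptotically controllable to its steady states (Theorem \ref{main}). The condition is pointwise in the parameter and the set point. It admits nonminimum-phase, underactuated, and nonholonomic players, even when the range of the input matrix is unknown. For \eqref{huang}, our law needs neither $g_i$ nor the gain threshold of \cite{Huang2024}, which depends on the whole game and network.
\item The criterion persists when the unactuated dynamics of the players are coupled, if these dynamics are forward complete, the input matrices are known and constant, and messages can be relayed (Theorem \ref{coupledthm}). Here an instability may be visible only to one player and controllable only by another.
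\item The criterion fails for $C^\infty$ parameterizations, and it fails under unmatched disturbances that are arbitrarily small and vanish exponentially (Proposition \ref{limits}).
\end{enumerate}
As in \cite{CLSS}, necessity is easy and the content lies in sufficiency. These are solvability results. Our laws use noise-free data and solve open-loop planning problems, and we make no claim about their convergence rate or computational cost.

Several ingredients are borrowed. The reference generator comes from \cite{He2023,Huang2024}. Keeping a model until the data refute it follows \cite{KKK,Ho}, and analyticity was used for identification from finitely many experiments in \cite{Sontag2002}. Our tracking loop combines extremal shift \cite{KS}, dense search \cite{Martensson}, and switching at error thresholds \cite{Miller}. The choice of a favorable hypothesis is in the spirit of \cite{Kumar}. The coupled case also uses funnel control \cite{Ilchmann,Lee} and predictors \cite{KK2012}. The main new step is Lemma \ref{alarms}. It shows that repeated tracking failures must refute the current model, although the disturbance bound and the input matrix are both unknown. The two theorems then show how to plan toward a target that is known only in the limit.

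Section II formulates the problem, and Section III contains the results and their proofs.

\textbf{Notation} We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm, $\col(\cdot)$ for stacking, $\otimes$ for the Kronecker product, and $\bm 1_N$ for the vector of $N$ ones. For a matrix $B$ of full column rank, $B^+=(B^TB)^{-1}B^T$, so that $BB^+$ is the orthogonal projection onto its range $\im B$. Inputs are measurable, and solutions are understood in the sense of Carath\'eodory.

\section{Preliminaries}

\subsection{Non-cooperative Games}

There are $N\ge2$ players, indexed by $\mathcal V=\{1,\dots,N\}$. Player $i$ has an action $x_i\in\R^{n_i}$ and a cost $f_i(\bm x)$, where $\bm x=\col(x_1,\dots,x_N)\in\R^n$. A Nash equilibrium is a profile at which no player can lower its cost by changing only its own action. Let $\nabla_if_i=\partial f_i/\partial x_i$ and $F=\col(\nabla_1f_1,\dots,\nabla_Nf_N)$.

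\begin{assmp}\label{a1}
Each $f_i$ is convex and continuously differentiable in $x_i$. For some $\mu>0$ and all $\bm x,\bm x'\in\R^n$,
\[
(\bm x-\bm x')^T(F(\bm x)-F(\bm x'))\ge\mu\|\bm x-\bm x'\|^2.
\]
\end{assmp}

\begin{assmp}\label{a2}
Each $\nabla_if_i$ is Lipschitz on $\R^n$ with some constant $\psi_i$.
\end{assmp}

The game then has a unique Nash equilibrium $\bm x^*$, and $F(\bm x^*)=0$.

The players communicate over a digraph that switches among finitely many weighted digraphs with a positive dwell time. Its weights are $\alpha_{ik}(t)\ge0$, and $\alpha_{ik}(t)>0$ means that $i$ receives from $k$ at time $t$. The graph need not change at every switching instant.

\begin{assmp}\label{a3}
There are $\nu>0$ and switching instants $0=\tau_0<\tau_1<\cdots$ with $\tau_{k+1}-\tau_k<\nu$ such that the union of the graphs over each $[\tau_k,\tau_{k+1})$ is strongly connected.
\end{assmp}

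\subsection{Games with Uncertain Nonlinear Dynamics}

The action of player $i$ is the output of
\begin{equation}\label{plant}
\begin{split}
\dot\xi_i&=a_i(\xi_i,\theta_i)+B_i(\xi_i,\theta_i)\big(u_i+\Delta_i(\bm\xi,t)\big),\\
x_i&=h_i(\xi_i),
\end{split}
\end{equation}
where $\xi_i\in\R^{q_i}$, $u_i\in\R^{p_i}$, and $\bm\xi=\col(\xi_1,\dots,\xi_N)$. The functions $a_i,B_i,h_i$ are known. The unknown constant $\theta_i$ belongs to a known set $\Theta_i$, which is an arbitrary nonempty subset of an open set $O_i\subset\R^{m_i}$.

The function $\Delta_i$ is entirely unknown. We call it admissible if it is measurable in $t$, locally Lipschitz in $\bm\xi$ uniformly in $t$, and bounded on $K\times[0,\infty)$ for every compact set $K$. It thus contains bounded disturbances, matched nonlinearities of any growth, and matched interactions between players.

\begin{assmp}\label{a4}
The maps $a_i,B_i$ are locally Lipschitz on $\R^{q_i}\times O_i$ and real analytic in $\theta_i$ for each fixed $\xi_i$. The matrix $B_i$ has rank $p_i$ on $\R^{q_i}\times\Theta_i$, and $h_i$ is continuous.
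\end{assmp}

\begin{assmp}\label{a5}
There is a known closed set $Z_i\subset\R^{q_i}$ such that, for every $\theta\in\Theta_i$ and $r\in\R^{n_i}$, the regulator equations
\begin{equation}\label{reg}
a_i(\pi,\theta)+B_i(\pi,\theta)\bar u=0,\qquad h_i(\pi)=r
\end{equation}
have exactly one solution $(\pi_i(\theta,r),\bar u_i(\theta,r))$ with $\pi_i\in Z_i$. This solution is continuous in $r$.
\end{assmp}

The set $Z_i$ selects one steady state when several give the same action, for example by fixing the heading of a vehicle. Put $\xi_i^*=\pi_i(\theta_i,x_i^*)$ and $u_i^*=\bar u_i(\theta_i,x_i^*)$.

A \emph{distributed law} is a deterministic causal rule, possibly with memory and switching. It determines the input and the messages of player $i$ from the time, the known model data, the cost $f_i$, the history of $\xi_i$, and the messages received. It has no access to $\mu$, $\psi_k$, $\nu$, $\theta_k$, or $\Delta_k$ for any $k$. We require that closed-loop solutions exist locally and can be continued as long as all signals stay bounded and the switching times do not accumulate.

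\begin{prob}\label{p1}
Find a distributed law with the following properties for all games and graphs satisfying Assumptions \ref{a1} to \ref{a3} and all $\theta_i\in\Theta_i$.
\begin{itemize}
\item[(P1)] For all admissible $\Delta_i$ and all initial states of the plants and the law, every maximal solution is defined on $[0,\infty)$, all $\xi_i$ and $u_i$ are bounded, and $\xi_i(t)\to\xi_i^*$. In particular, $\bm x(t)\to\bm x^*$.
\item[(P2)] For every $\varepsilon>0$, there are $\varepsilon'>0$ and an initial state of the law such that, if $\Delta_i=0$ and $\|\xi_i(0)-\xi_i^*\|<\varepsilon'$ for all $i$, then
$\|\xi_i(t)-\xi_i^*\|+\|u_i(t)-u_i^*\|\le\varepsilon$ for all $i$ and $t$.
\end{itemize}
\end{prob}

\begin{rem}
Property (P1) is the objective of \cite{Huang2024}. Property (P2) is deliberately weak, since the initial state of the law in it may depend on the unknown data. It holds whenever the undisturbed closed loop has a Lyapunov stable equilibrium with plant states $\xi_i^*$ at which the feedback is continuous.
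\end{rem}

\section{Main Result}

\subsection{Perfect Information}

The benchmark is a single player who knows its parameter and its set point and faces no disturbance. Dropping the index $i$, its nominal system is
\begin{equation}\label{nom}
\dot z=a(z,\theta)+B(z,\theta)v.
\end{equation}

\begin{defn}\label{ac}
A player is \emph{asymptotically controllable} if the following hold for every $\theta\in\Theta$ and every $r$.
\begin{itemize}
\item[(C1)] For every $z(0)$, some bounded input $v$ gives a solution of \eqref{nom} with $z(t)\to\pi(\theta,r)$.
\item[(C2)] For every $\varepsilon>0$, there is $\varepsilon'>0$ such that, if $\|z(0)-\pi(\theta,r)\|<\varepsilon'$, this input can be chosen so that
$\|z(t)-\pi(\theta,r)\|+\|v(t)-\bar u(\theta,r)\|\le\varepsilon$ for all $t\ge0$.
\end{itemize}
\end{defn}

This is an open-loop property. No regularity or uniformity of $v$ or $\varepsilon'$ with respect to $(\theta,r)$ is required.

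\begin{prop}\label{nec}
Under Assumption \ref{a5}, if some law has property (P1), every player satisfies (C1). If the law also has property (P2), every player satisfies (C2).
\end{prop}

\begin{proof}
Given set points $r_1,\dots,r_N$, take $f_i=\frac12\|x_i-r_i\|^2$, a complete graph, and $\Delta_i=0$. Then $x_i^*=r_i$, and each closed-loop pair $(\xi_i,u_i)$ solves \eqref{nom}. Hence (P1) gives (C1), and (P1) with (P2) gives (C2).
\end{proof}

\subsection{Imperfect Information Case}

We now prove the converse. The players run the reference generator of \cite{Huang2024}, with its small constant gain replaced by $\delta(t)=(1+t)^{-1/2}$:
\begin{subequations}\label{gen}
\begin{align}
\dot{\hat\gamma}_i&=-\delta(t)\nabla_if_i(\bm y_i),\\
\dot y_{il}&=-\sum_{k=1}^N\alpha_{ik}(y_{il}-y_{kl})-\alpha_{il}(y_{il}-\hat\gamma_l),
\end{align}
\end{subequations}
where $\bm y_i=\col(y_{i1},\dots,y_{iN})$. Only $\hat\gamma_i$ and $\bm y_i$ are transmitted in this subsection.

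\begin{lem}\label{genlem}
Under Assumptions \ref{a1} to \ref{a3}, every solution of \eqref{gen} is bounded, and $\|\hat{\bm\gamma}(t)-\bm x^*\|=O(e^{-\mu\sqrt t})$, where $\hat{\bm\gamma}=\col(\hat\gamma_1,\dots,\hat\gamma_N)$.
\end{lem}

\begin{proof}
The right-hand side is globally Lipschitz, so solutions are complete. Let $\tilde{\bm x}=\hat{\bm\gamma}-\bm x^*$, $\tilde{\bm y}=\col(\bm y_i)-\bm1_N\otimes\hat{\bm\gamma}$, and $G=\col(\nabla_if_i(\bm y_i))$. Then
\[
\dot{\tilde{\bm x}}=-\delta G,\qquad
\dot{\tilde{\bm y}}=-H(t)\tilde{\bm y}+\delta\,\bm1_N\otimes G,
\]
where $(H\tilde{\bm y})_{il}=\sum_k\alpha_{ik}(\tilde y_{il}-\tilde y_{kl})+\alpha_{il}\tilde y_{il}$. By \cite{He2023}, as recalled in \cite[Remark 4]{Huang2024}, there are $c_1,c_2>0$ and a continuous symmetric matrix $\Pi(t)$ such that $c_1I\le\Pi\le c_2I$ and $\dot\Pi=\Pi H+H^T\Pi-I$ between switching instants.

With $\psi^2=\sum_i\psi_i^2$, we have $\|G-F(\hat{\bm\gamma})\|\le\psi\|\tilde{\bm y}\|$ and $\|F(\hat{\bm\gamma})\|\le\psi\|\tilde{\bm x}\|$. Thus $V=\frac12\|\tilde{\bm x}\|^2+\tilde{\bm y}^T\Pi\tilde{\bm y}$ satisfies
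\begin{align*}
\dot V\le{}&-\delta\mu\|\tilde{\bm x}\|^2+\delta\psi\|\tilde{\bm x}\|\|\tilde{\bm y}\|-\|\tilde{\bm y}\|^2\\
&+2\delta c_2\psi\sqrt N\,\|\tilde{\bm y}\|(\|\tilde{\bm x}\|+\|\tilde{\bm y}\|)\\
\le{}&-\tfrac12\delta\mu\|\tilde{\bm x}\|^2-(1-c_3\delta)\|\tilde{\bm y}\|^2
\end{align*}
for a constant $c_3$. Therefore $\dot V\le-\mu\delta(t)V$ for large $t$, and integration gives the claim.
\end{proof}

Analyticity is used only through the next lemma.

\begin{lem}\label{noether}
Let $K$ be a compact subset of an open set $O\subset\R^m$. There are no infinite sequences of points $\vartheta_k\in K$ and real analytic functions $\varphi_k:O\to\R$ such that $\varphi_k(\vartheta_k)\ne0$ and $\varphi_k(\vartheta_l)=0$ for all $k<l$.
\end{lem}

\begin{proof}
After passing to a subsequence, all $\vartheta_k$ lie in a closed ball $D\subset O$. By Frisch's theorem \cite{Frisch}, the ring of germs of real analytic functions along a compact semianalytic set, such as $D$, is Noetherian. Hence, for some $l$, we have $\varphi_l=\sum_{k<l}\lambda_k\varphi_k$ on $D$ with analytic coefficients $\lambda_k$. This gives $\varphi_l(\vartheta_l)=0$, a contradiction.
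\end{proof}

We now describe the local law of one player, again dropping its index. Fix a sequence $\theta^1,\theta^2,\dots$ in $\Theta$ that lists each point of a countable dense subset infinitely often. The player keeps a model $\hat\theta\in\Theta$, an integer gain $j\ge1$, and a radius $\rho>0$ with $\dot\rho=-\rho^2$. Their initial values are arbitrary. Since $\rho(t)=1/(t+1/\rho(0))$, Lemma \ref{genlem} gives
\begin{equation}\label{radius}
\|\hat{\bm\gamma}(t)-\bm x^*\|\le\rho(t)\quad\text{for all large }t.
\end{equation}
All choices below are made by fixed selection rules.

\emph{Models.} Let $\Theta(t)$ be the set of $\vartheta\in\Theta$ such that
\begin{equation}\label{cons}
\dot\xi(s)-a(\xi(s),\vartheta)\in\im B(\xi(s),\vartheta)
\end{equation}
for almost all $s\in[0,t]$. This set is determined by the recorded path, and it contains the true $\theta$ whatever $\Delta$ is. Define
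\[
\omega(\vartheta)=\|\vartheta\|+1/\operatorname{dist}(\vartheta,\R^m\setminus O),
\]
omitting the second term if $O=\R^m$. To \emph{replace} the model means to choose a new $\hat\theta\in\Theta(t)$ with $\omega(\hat\theta)\le\inf_{\Theta(t)}\omega+1$. All replacements lie in the compact subset $\{\omega\le\omega(\theta)+1\}$ of $O$.

\emph{Plans.} A plan at time $t_0$ consists of a target $r$, a duration $T\ge1$, and a solution $(z,v)$ of \eqref{nom} with parameter $\hat\theta$ on $[t_0,t_0+T]$. We require that $v$ be bounded, $z(t_0)=\xi(t_0)$, and
\begin{equation}\label{plan}
\begin{split}
\|r-\hat\gamma(t_0)\|&\le\rho(t_0),\\
\|z(t_0+T)-\pi(\hat\theta,r)\|&\le\rho(t_0).
\end{split}
\end{equation}
Plans exist by (C1). The \emph{excursion} of a plan is
\[
J=\sup_t\big(\|z(t)-\pi(\hat\theta,r)\|+\|v(t)-\bar u(\hat\theta,r)\|\big).
\]
The player selects a plan whose excursion is within $\rho(t_0)$ of the infimum over all plans. The minimization includes $r$, and this is why no uniformity in (C2) will be needed.

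\emph{Execution.} Let $L\ge0$ be a Lipschitz constant of $a(\cdot,\hat\theta)+B(\cdot,\hat\theta)v(t)$, valid for all $t$, on the closed $\rho(t_0)$-neighborhood of the planned path. Put
\begin{gather*}
\beta(t)=\rho(t_0)\exp\big((L+1)(t-t_0-T)\big),\\
e=\xi-z,\qquad E=\|e\|/\beta,\qquad w=B(\xi,\hat\theta)B(\xi,\hat\theta)^+e.
\end{gather*}
A plan is executed in successive modes. The $l$th mode of the plan is \emph{stopped} as soon as $E$ reaches $1-2^{-l}$. The modes are scheduled as follows.
\begin{itemize}
\item[S1)] At $t=0$, whenever a plan expires, and whenever the model is replaced, select a plan and go to S2.
\item[S2)] In the feedback mode, apply
\begin{equation}\label{law}
u=v(t)-j\,B(\xi,\theta^j)^+\frac{w}{\|w\|+\beta(t)^2/j}.
\end{equation}
If this mode is stopped at a time $t_a<t_0+T$, call $t_a$ an \emph{alarm} and go to S3.
\item[S3)] Run $p$ probing modes. In the $k$th one, apply $u=j\iota_k$, where $\iota_k$ is the $k$th unit vector of $\R^p$. Each lasts $\min\{j^{-2},(t_0+T-t_a)/(p+1)\}$ unless it is stopped earlier.
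\item[S4)] Increase $j$ by one. If $\hat\theta\notin\Theta(t)$, replace the model and go to S1. Otherwise, return to S2 with the same plan.
\end{itemize}
Every mode starts strictly below its threshold and so has positive length. The probes always finish before the plan expires. Moreover, $E<1$ by construction, so that
\begin{equation}\label{tube}
\|\xi(t)-z(t)\|\le\rho(t_0)
\end{equation}
during each plan, for as long as the solution exists. What has to be excluded is an infinite sequence of alarms.

\begin{lem}\label{alarms}
Let Assumptions \ref{a4} and \ref{a5} and (C1) hold. Consider a closed-loop solution on $[0,t_\infty)$, $t_\infty\le\infty$, with finitely many switchings on compact subintervals. Each player replaces its model finitely often. If $\bm\xi$ and the planned input $v$ of a player are bounded on $[0,t_\infty)$, then that player has finitely many alarms and its input is bounded.
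\end{lem}

\begin{proof}
Suppose there are infinitely many replacements $\vartheta_1,\vartheta_2,\dots$. Before it is discarded, $\vartheta_k$ violates \eqref{cons} on a set of positive measure. Every later model satisfies \eqref{cons} almost everywhere on that set. Hence there is a time $s_k$ at which \eqref{cons} fails for $\vartheta_k$ and holds for all $\vartheta_l$ with $l>k$. Let $\varphi_k(\vartheta)$ be the Gram determinant of the columns of
\[
\big[\,B(\xi(s_k),\vartheta),\ \ \dot\xi(s_k)-a(\xi(s_k),\vartheta)\,\big].
\]
This function is analytic on $O$. For $\vartheta\in\Theta$, it vanishes exactly when \eqref{cons} holds at $s_k$. This contradicts Lemma \ref{noether}.

Now assume that $\bm\xi$ and $v$ are bounded and that there are infinitely many alarms. Let $t^j$ be the alarm that occurs at gain $j$. For large $j$, the model has its final value $\hat\theta$ and is retained in S4. It therefore satisfies \eqref{cons} almost everywhere up to the end of the probes following $t^j$.

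Write $a,B,P=BB^+$ for the true parameter and $\hat a,\hat B,\hat P=\hat B\hat B^+$ for $\hat\theta$, evaluated at $\xi$ unless stated otherwise. There is a constant $C>0$ such that, along the solution,
\begin{equation}\label{C}
\|a-\hat a+B\Delta\|+\|(B-\hat B)v\|\le C.
\end{equation}

We first examine the probes. At almost every time of the $k$th probe, \eqref{cons} reads
\[
(I-\hat P)(a-\hat a+B\Delta+jB\iota_k)=0.
\]
The probe has positive length, so $\|(I-\hat P)B\iota_k\|\le C/j$ at some time in it. The probes last at most $pj^{-2}$ in total, and $\|\dot\xi\|=O(j)$ during them. The state thus stays within $O(1/j)$ of $\xi(t^j)$. By uniform continuity on compact sets, $\|(I-\hat P)B\|$, evaluated at $\xi(t^j)$, tends to zero. Orthogonal projections of equal rank satisfy $\|P-\hat P\|=\|(I-\hat P)P\|$ \cite[Sec.~2.5]{Golub}. Since $B^+$ is bounded along the solution,
\begin{equation}\label{proj}
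\|P-\hat P\|\big|_{\xi(t^j)}\to0\quad\text{as }j\to\infty.
\end{equation}

Next, let $M_j=B\,B(\xi,\theta^j)^+$. Along a subsequence, $\theta^j\to\theta$, and then $M_j\to P$ uniformly on compact sets. By \eqref{proj}, we can fix a large $j>4C$ such that $\|M_j-\hat P\|<1/2$ at $\xi(t^j)$. Also, $E(t^j)^2\ge1/4>C/j$. By continuity, there is an interval $\mathcal I$ in the feedback mode, ending at $t^j$, on which
\begin{equation}\label{near}
w^TM_jw\ge\tfrac12\|w\|^2,\qquad E^2>C/j.
\end{equation}
Here we used $\hat Pw=w$.

Put $g=\dot\xi-\hat a-\hat Bv$ and $\sigma=\beta^2/j$. By \eqref{cons}, $g\in\im\hat B$, so $e^Tg=w^Tg$ almost everywhere on $\mathcal I$. From \eqref{law}, \eqref{C}, and \eqref{near},
\[
e^Tg\le C\|w\|-\frac j2\,\frac{\|w\|^2}{\|w\|+\sigma}\le C\sigma.
\]
The last inequality is clear if $\|w\|\le\sigma$. If $\|w\|>\sigma$, the middle expression is at most $(C-j/4)\|w\|<0$. By the definition of $L$, it follows that $e^T\dot e\le L\|e\|^2+C\beta^2/j$. Since $\dot\beta=(L+1)\beta$,
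\[
\frac{d}{dt}E^2\le-2E^2+2C/j<0
\]
almost everywhere on $\mathcal I$. Thus $E$ decreases on $\mathcal I$, although it first reaches the threshold of this mode at $t^j$. This contradiction shows that there are finitely many alarms. Then $j$ takes finitely many values, and $u$ is bounded by \eqref{law} and S3.
\end{proof}

\begin{thm}\label{main}
Under Assumptions \ref{a4} and \ref{a5}, Problem \ref{p1} is solvable for \eqref{plant} if and only if every player is asymptotically controllable. In that case, it is solved by \eqref{gen} and S1 to S4, and each model $\hat\theta$ and each gain $j$ changes only finitely often.
\end{thm}

\begin{proof}
Necessity is Proposition \ref{nec}. We prove sufficiency in four steps.

\emph{Step 1: Completeness.} Let $[0,t_\infty)$ be the maximal interval on which the solution exists with locally finitely many switchings, and suppose $t_\infty<\infty$. By Lemma \ref{alarms}, there are finitely many replacements. A plan that is not ended by a replacement lasts at least one time unit, so each player selects finitely many plans. By \eqref{tube}, $\bm\xi$ and all planned inputs are bounded. Lemma \ref{alarms} now gives finitely many switchings and bounded inputs. The solution can therefore be continued, a contradiction.

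\emph{Step 2: Convergence.} Fix a player with equilibrium action $x^*$ and final model $\hat\theta$, and put $\hat\xi=\pi(\hat\theta,x^*)$. Let $t_k$, $r_k$, and $J_k$ be the starting times, targets, and excursions of its plans under this model. Then $t_k\to\infty$, and $r_k\to x^*$ by \eqref{plan}. By \eqref{plan} and \eqref{tube},
\[
\|\xi(t_{k+1})-\pi(\hat\theta,r_k)\|\le2\rho(t_k),
\]
so $\xi(t_k)\to\hat\xi$.

Let $\varepsilon>0$. For large $k$, the target $x^*$ is allowed by \eqref{radius}, and (C2) at the single pair $(\hat\theta,x^*)$ applies to the initial state $\xi(t_k)$. Truncating the resulting trajectory gives a plan with excursion at most $\varepsilon$. Hence $J_k\le\varepsilon+\rho(t_k)$, and so $J_k\to0$. With \eqref{tube}, this yields $\xi(t)\to\hat\xi$ and $v(t)\to\bar u(\hat\theta,x^*)$.

This holds for every player, so $\bm\xi$ and all planned inputs are bounded. By Lemma \ref{alarms}, the gains are eventually constant and the inputs are bounded.

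\emph{Step 3: The limit.} The final model need not equal $\theta$. Let $Q=I-B(\hat\xi,\theta)B(\hat\xi,\theta)^+$. Since $u+\Delta$ is bounded and $QB(\xi(t),\theta)\to0$, integration of \eqref{plant} gives
\[
0=\lim_{t\to\infty}Q\big(\xi(t+1)-\xi(t)\big)=Q\,a(\hat\xi,\theta).
\]
Thus $\hat\xi\in Z$ solves \eqref{reg} for the true parameter and $r=x^*$. By Assumption \ref{a5}, $\hat\xi=\xi^*$. This proves (P1).

\emph{Step 4: Stability.} Start \eqref{gen} at its equilibrium and take $\hat\theta=\theta$. If $\Delta=0$, the closed-loop solution is $\xi=z$, $u=v$, and no alarm occurs. Let $\varepsilon'$ be given by (C2) at $(\theta,x^*)$ for $\varepsilon/2$. Define
\[
\ell=\max_{\|r-x^*\|\le\rho(0)}\big(\|\pi(\theta,r)-\xi^*\|+\|\bar u(\theta,r)-u^*\|\big),
\]
and choose $\rho(0)$ so small that $\rho(0)+\ell<\min\{\varepsilon',\varepsilon/2\}$. A plan that starts in the open $\varepsilon'$-ball around $\xi^*$ has excursion at most $\varepsilon/2+\rho(0)$. It therefore satisfies $\|z-\xi^*\|+\|v-u^*\|\le\varepsilon$, and by \eqref{plan} it ends in the same ball. Induction over the plans proves (P2).
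\end{proof}

\begin{rem}
System \eqref{huang} is the case in which $(a_i,B_i)$ is a chain of integrators, $\Theta_i$ is a single point, and $\Delta_i$ is the term $d_i-g_i\theta_i$ of \eqref{huang}. This term is admissible when $g_i$ is locally Lipschitz and locally bounded in $\xi_i$ uniformly in $t$, as in \cite{Huang2024}. Theorem \ref{main} also settles the following cases.
\begin{itemize}
\item For linear players with analytic matrices $A(\theta),B(\theta)$ satisfying Assumptions \ref{a4} and \ref{a5}, the problem is solvable exactly when every pair $(A(\theta),B(\theta))$ is stabilizable. Unstable zeros are allowed.
\item For driftless players with $x_i=\xi_i$ and a smooth input matrix satisfying Assumption \ref{a4} and the Lie algebra rank condition, the problem is solvable. Conditions (C1) and (C2) follow from Chow's theorem and a rescaling of time.
\item If $a_i,B_i$ are $C^1$ in the state and the linearization at every steady state is stabilizable, (C2) holds automatically. Then (C1) alone is necessary and sufficient for (P1) alone.
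\end{itemize}
\end{rem}

\subsection{Imperfect Information Case with Coupled Dynamics}

So far, the network has been needed only to locate the equilibrium. We now consider players who may also need it for stabilization. Let $\xi_i=\col(\eta_i,\zeta_i)$ and
\begin{equation}\label{coupled}
\dot\eta_i=b_i(\bm\xi,\theta),\quad
\dot\zeta_i=u_i+\Delta_i(\bm\xi,t),\quad x_i=h_i(\xi_i),
\end{equation}
where $\theta\in\Theta$ collects all unknown parameters. Player $i$ still measures only $\xi_i$.

Stacking \eqref{coupled} gives one system of the form \eqref{plant} with a constant matrix $B$, which we call the joint plant. In this subsection, Assumptions \ref{a4} and \ref{a5} and Definition \ref{ac} refer to the joint plant, with $r\in\R^n$. Thus $\bar u=0$, and the target in Problem \ref{p1} is $\bm\xi^*=\pi(\theta,\bm x^*)$.

\begin{assmp}\label{a6}
For every $\theta\in\Theta$, the system formed by the $\eta_i$-equations is forward complete for all locally bounded inputs $(\zeta_1,\dots,\zeta_N)$.
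\end{assmp}

For such a system, the states reached from a compact set in bounded time under uniformly bounded inputs form a bounded set \cite[Prop.~5.1]{LSW}.

Besides running \eqref{gen}, the players now relay all messages they hold to their current out-neighbors. A message is a finite list of real numbers. In each interval $[\tau_k,\tau_{k+1})$, a message that is not yet known to all reaches a new player, so its delivery takes at most the unknown time $N\nu$. Player 1 computes the plans. It knows the nominal joint model, but no cost other than its own.

\emph{Reports.} At every integer time $l$, player $i$ sends $\hat\gamma_i(l)$ and the pairs $(\xi_i(s),\dot\eta_i(s))$ for $s\in2^{-l}\mathbb Z\cap[0,l]$.

\emph{Orders.} Order $k$ consists of an interval $[t_k,t_{k+1})$, a piecewise constant input $v^k=\col(v_i^k)$, and a tolerance $\kappa_k>0$. Player $i$ executes it by the funnel law
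\begin{equation}\label{funnel}
\begin{split}
u_i&=v_i^k-\frac{e_i}{\kappa_k/(3N)-\|e_i\|},\\
e_i(t)&=\zeta_i(t)-\zeta_i(t_k)-\int_{t_k}^tv_i^k(s)\,ds.
\end{split}
\end{equation}
Late orders are ignored. During any gap between executed orders, a player uses \eqref{funnel} with zero planned input and tolerance one, measuring $e_i$ from the start of the gap. Order $0$ is known to all. It has $t_0=0$, $v^0=0$, any $\kappa_0>0$, and any positive multiple $t_1$ of $4$. All later $t_k$ will be multiples of $4$, with $t_{k+1}\ge4t_k$ and $\kappa_k\le\kappa_{k-1}$.

The closed loop has no finite escape time. Indeed, while the denominators in \eqref{funnel} are positive, the $\zeta_i$ are bounded on bounded intervals. By Assumption \ref{a6}, so are the $\eta_i$, and hence the $\Delta_i$. Where $e_i\ne0$,
\[
\tfrac{d}{dt}\|e_i\|\le-\|u_i-v_i^k\|+\|\Delta_i\|.
\]
Since $e_i(t_k)=0$ and $\|u_i-v_i^k\|$ increases with $\|e_i\|$, we obtain
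\begin{equation}\label{ubound}
\|u_i(t)-v_i^k(t)\|\le\sup_{s\le t}\|\Delta_i(\bm\xi(s),s)\|.
\end{equation}
So the denominator stays away from zero during each order.

For a given model $\hat\theta$ and input $v$, call a continuous curve $z$, starting at time $s$, a \emph{$\kappa$-trajectory} if
\[
z(t)-z(s)-\int_s^t\big(a(z,\hat\theta)+Bv\big)\,d\tau
\]
lies in $\im B$ and has norm at most $\kappa$ for all $t$. On a compact interval, the $\kappa$-trajectories starting in a compact set are uniformly bounded, by Assumption \ref{a6}. By Gronwall's inequality, their distance from the corresponding nominal solutions tends to zero uniformly as $\kappa\to0$.

Player 1 keeps $\hat\theta$ and $\rho$ as before, and a finite library $\mathcal L_k$ of inputs, with $\mathcal L_0$ empty. Put $s_k=t_k/4$ and $\rho_k=\rho(s_k)$, and note that $s_k\in[t_{k-1},t_k]$. Stage $k\ge1$ takes place at time $t_k/2$ and produces order $k$. If a report of time $s_k$ is missing, set $v^k=0$, $t_{k+1}=4t_k$, $\kappa_k=\kappa_{k-1}$, and $\mathcal L_k=\emptyset$. Otherwise, proceed as follows.
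\begin{itemize}
\item[T1)] If $\hat\theta$ violates $\dot\eta_i(s)=b_i(\bm\xi(s),\hat\theta)$ for one of these reports, replace it by a parameter in $\Theta$ that satisfies all these equations and minimizes $\omega$ up to one.
\item[T2)] Let $\hat z_k$ be the value at $t_k$ of the nominal solution from $\bm\xi(s_k)$ under $v^{k-1}$. If $\mathcal L_{k-1}$ contains an input that is suitable for $\hat z_k$ in the sense of stage $k-1$ (see T4), take it as $v^k$, which also fixes $t_{k+1}$. Otherwise, take $v^k=0$ and $t_{k+1}=4t_k$.
\item[T3)] Consider all $\kappa_{k-1}$-trajectories on $[s_k,t_{k+1}]$ that start at $\bm\xi(s_k)$, under $v^{k-1}$ followed by $v^k$. Let $X_k$ and $Y_k$ be the closures of the sets of their values at $s_{k+1}$ and $t_{k+1}$. Both sets are compact.
\item[T4)] Given $(r,c)$, call a piecewise constant input $v$ on $[0,T]$ \emph{suitable} for $y$ if $T\ge3t_{k+1}$ is a multiple of $4$ and the nominal solution from $y$ satisfies
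\begin{gather*}
\sup_t\big(\|z(t)-\pi(\hat\theta,r)\|+\|v(t)\|\big)<c,\\
\|z(T)-\pi(\hat\theta,r)\|<\rho_k.
\end{gather*}
Consider the pairs $(r,c)$ with $\|r-\hat{\bm\gamma}(s_k)\|\le\rho_k$ for which every $y\in Y_k$ has a suitable input. Choose such a pair $(r_k,c_k)$ with $c_k$ within $\rho_k$ of the infimum. Let $\mathcal L_k$ be a finite set containing a suitable input for every $y\in Y_k$.
\item[T5)] Choose $\kappa_k\le\kappa_{k-1}$ so that every $\kappa_k$-trajectory starting in $X_k$ at time $s_{k+1}$, under $v^k$ followed by any input in $\mathcal L_k$, stays within $\rho_k$ of the corresponding nominal solution.
\end{itemize}
Step T4 is feasible under (C1). A bounded input can be approximated in $L^1$ by piecewise constant inputs with the same bound, and the solutions then converge uniformly. So each $y$ has a suitable input for some $c$. That input remains suitable near $y$, and finitely many such neighborhoods cover $Y_k$. Step T5 is feasible because $\mathcal L_k$ is finite. The library thus lets player 1 fix the precision of one order before knowing which correction the next order will make.

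\begin{thm}\label{coupledthm}
Let the joint plant \eqref{coupled} satisfy Assumptions \ref{a4} to \ref{a6}, and allow the players to relay finite lists of real numbers. Problem \ref{p1} is solvable if and only if the joint plant is asymptotically controllable.
\end{thm}

\begin{proof}
Necessity follows as in Proposition \ref{nec}. For sufficiency, use the law above. For large $k$, all reports and orders arrive on time.

Apply Lemma \ref{noether} to the functions $\|\dot\eta_i(s)-b_i(\bm\xi(s),\cdot)\|^2$ that trigger replacements in T1. It shows that the model is eventually a constant $\hat\theta$. This model passes the test at all dyadic times, so by continuity $\dot\eta_i=b_i(\bm\xi,\hat\theta)$ for all $i$ and $t$.

Take $k$ large. During order $k$, the stacked error in \eqref{funnel} has norm at most $\kappa_k/3$. The interval $[s_k,t_{k+1}]$ is covered by orders $k-1$ and $k$, so $\bm\xi$ is a $\kappa_{k-1}$-trajectory of $\hat\theta$ on it. So is the curve that follows $\bm\xi$ until $s_{k+1}$ and the nominal dynamics afterwards. Hence $\bm\xi(s_{k+1})\in X_k$ and $\hat z_{k+1}\in Y_k$, and stage $k+1$ uses a suitable input from $\mathcal L_k$.

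By T5, every $\kappa_k$-trajectory from $\bm\xi(s_{k+1})$, including the true one, stays within $\rho_k$ of the planned solution. Therefore
\begin{equation}\label{est1}
\|\bm\xi(t)-\pi(\hat\theta,r_k)\|+\|v^{k+1}(t)\|\le c_k+\rho_k
\end{equation}
on $[t_{k+1},t_{k+2})$, and
\begin{equation}\label{est2}
\max_{y\in Y_{k+1}}\|y-\pi(\hat\theta,r_k)\|\le2\rho_k.
\end{equation}
Since $r_k\to\bm x^*$, \eqref{est2} shows that $Y_k$ shrinks to $\pi(\hat\theta,\bm x^*)$. By \eqref{radius}, the target $\bm x^*$ is eventually allowed in T4. Given $\varepsilon>0$, (C2) and piecewise constant approximation then show that $(\bm x^*,3\varepsilon)$ is one of the pairs in T4 for all large $k$. Thus $c_k\to0$.

By \eqref{est1}, $\bm\xi(t)\to\pi(\hat\theta,\bm x^*)$ and the planned inputs are bounded. By \eqref{ubound}, so are the $u_i$. Step 3 of the proof of Theorem \ref{main} identifies the limit as $\bm\xi^*$, which proves (P1).

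For (P2), start \eqref{gen} at its equilibrium, and take $\hat\theta=\theta$ and $t_1>4N\nu$. If $\Delta_i=0$, the inputs equal the planned inputs, and \eqref{est1} and \eqref{est2} hold for all $k\ge1$. Let $\varepsilon'$ be given by (C2) for $\varepsilon/6$, and define $\ell$ as before. Choose $\rho(0)$ with $2\rho(0)+\ell<\min\{\varepsilon',\varepsilon/2\}$.

If $Y_k$ lies in the open $\varepsilon'$-ball around $\bm\xi^*$, then $c_k\le\varepsilon/2+\rho_k$. So \eqref{est1} gives the bound in (P2) on $[t_{k+1},t_{k+2})$, and \eqref{est2} puts $Y_{k+1}$ in the same ball. On $[0,t_2)$, the input is zero. Taking $\kappa_0$ and $\|\bm\xi(0)-\bm\xi^*\|$ small gives the bound there and puts $Y_1$ in the ball. Induction completes the proof.
\end{proof}

\begin{rem}
Assumption \ref{a6}, which Theorem \ref{main} does not need, cannot be dropped here. Take two players with $x_i=\zeta_i$ and the single unactuated equation $\dot\eta_1=\eta_1^3+\zeta_2$. The joint plant satisfies Assumptions \ref{a4} and \ref{a5} and is globally feedback linearizable, so it is asymptotically controllable. Let $\Delta_i=0$ and let the graph have no edges on $[0,1]$. Then $\zeta_2$ does not depend on $\eta_1(0)$ on that interval, and $\eta_1$ escapes before $t=1$ if $\eta_1(0)$ is large.
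\end{rem}

\subsection{Limits of the Characterization}

Finally, we show that analyticity and matching cannot be dropped from either theorem. Let player 1 be governed by
\begin{equation}\label{ex}
\begin{split}
\dot x&=1-\chi\big(e^x(\eta-\theta)\big)(1-\tanh\zeta_0)+d(t),\\
\dot\eta&=\tanh\zeta,\qquad\dot\zeta_0=u_0,\qquad\dot\zeta=u,
\end{split}
\end{equation}
with action $x\in\R$. Here $\zeta_0\in\R$, $\eta,\zeta\in\R^2$, $\theta\in\Theta=\R^2$, and $\tanh$ acts componentwise. The other players are single integrators, and all $\Delta_i$ are zero.

\begin{prop}\label{limits}
(i) Let $d=0$, and let $\chi:\R^2\to[0,1]$ be $C^\infty$, vanish outside the unit disc, and equal $1$ exactly at the origin. Then \eqref{ex} is asymptotically controllable and satisfies Assumptions \ref{a4} to \ref{a6} except for analyticity, but no law has property (P1).

(ii) Let $\chi(y)=e^{-\|y\|^2}$ and $0<\bar d\le1/2$. For $d=0$, \eqref{ex} is asymptotically controllable and satisfies Assumptions \ref{a4} to \ref{a6}. A player who knows $\theta$ and its set point can converge with bounded inputs for every $d$ with $|d(t)|\le\bar de^{-t}$. However, no law has property (P1) for all such $d$.
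\end{prop}

\begin{proof}
Take $Z=\{\zeta_0=0\}$. In both cases, the unique solution of \eqref{reg} is $x=r$, $\eta=\theta$, $\zeta_0=0$, $\zeta=0$, with zero input. Since $\nabla\chi(0)=0$, the linearization consists of three double integrators, which gives (C2). Assumption \ref{a6} holds because $\dot x$ and $\dot\eta$ are bounded.

An informed player first steers $(\eta,\zeta)$ to $(\theta,0)$ in finite time, by choosing a smooth path $\zeta$ with the required integral of $\tanh\zeta$. It then applies $u=0$ and $u_0=-(x-r)-\zeta_0$. The function $W=\frac12(x-r)^2+\ln\cosh\zeta_0$ satisfies
\[
\dot W=-\zeta_0\tanh\zeta_0+(x-r)d\le\sqrt{2W}\,|d|.
\]
For $d=0$, LaSalle's principle gives global asymptotic stability of $(x,\zeta_0)=(r,0)$, and hence (C1). For $|d|\le\bar de^{-t}$, the solution is bounded. It converges, because a bounded solution of a globally asymptotically stable system with a vanishing input converges \cite{Sontag2003}.

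For the negative claims, fix a law, a game, a graph, and all initial states. In case (i), put $\bar d=1/2$. Take a maximal closed-loop solution for the plant obtained by setting $\chi=0$ and $d=0$ in \eqref{ex}. Along it, $x(t)=x(0)+t$. Define
\[
R(t)=e^{-x(0)-t}\sqrt{t+\ln(2/\bar d)},
\]
and let $S$ be the union of the closed discs with center $\eta(t)$ and radius $R(t)$ over the interval of existence.

On $[k,k+1]$, the curve $\eta$ has length at most $\sqrt2$. Its discs therefore cover an area $O(R_k+R_k^2)$, where $R_k=\max_{[k,k+1]}R$. These bounds are summable, so $S$ has finite area, and we can choose $\theta\notin S$. Then
\[
\|e^{x(t)}(\eta(t)-\theta)\|^2>t+\ln(2/\bar d)>1.
\]
In case (i), $\chi$ vanishes along the solution, which is therefore also a closed-loop solution for this $\theta$. In case (ii), the same is true with the disturbance
\[
d(t)=\chi\big(e^{x(t)}(\eta(t)-\theta)\big)\big(1-\tanh\zeta_0(t)\big),
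\]
which lies in $[0,\bar de^{-t}]$. Either this solution ends in finite time through an unbounded signal or accumulating switchings, or $x(t)\to\infty$. Both alternatives violate (P1).
\end{proof}

\begin{rem}
Part (ii) is related in spirit to the limits of discrete-time adaptive control found in \cite{Guo}. It shows that the sensitivity of our laws to errors in the unactuated equations is unavoidable at this level of generality. A global design that tolerates such errors requires assumptions beyond asymptotic controllability.
\end{rem}

\end{document}
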